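# A First-order Proof of the Risk Bound for Multiple Loggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs of interactive systems often come from several policies, and importance weighting turns them into an estimate of the risk of a new policy. He et al. (KDD 2019) used Bernstein's inequality to bound how far this estimate can fall below the true risk. We give a self-contained proof of their theorem that consists of one derivative computation. We reweight the logs toward small observed loss and show that the probability of the failure event grows quickly. Since it cannot exceed one, it must have started small. The only estimate used for the exponential is $1-u\le e^{-u}\le1$ for $u\ge0$. The proof also removes the boundedness assumption and one of the two error terms.

The simplest earlier route that we know is Maurer's proof of a lower-tail inequality, which yields the same improvement. Our proof dispenses with its second-order expansion. That gain is modest: we use fewer estimates, but the two proofs have about the same length.

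## 1 Introduction

A recommender or a search engine records the feedback only for the outputs that it actually displayed. *Off-policy evaluation* uses such records to estimate the risk of a policy that was never deployed, and *off-policy learning* uses the estimates to choose a policy. In both tasks, the dangerous error is an estimate that makes a poor policy look good.

When several policies have produced the records, one can combine them with the naive, weighted or balanced inverse propensity score (IPS) estimators of Agarwal et al. [1]. The main theorem of He et al. [4, Theorem 3.2] is a high-probability upper bound on the risk in terms of the $\lambda$-weighted estimator and the Rényi divergences from the loggers. Their learning objectives are derived from this bound.

This paper is about the proof of that theorem. Its contributions are the following.

- We prove the theorem with its original constants, using only a first-order estimate of the exponential. No concentration inequality and no lemma of [4] is assumed.
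- The proof allows unbounded importance weights and drops the error term containing their maximum. This strengthening also follows from the known inequality of [9, 11], so we claim only the argument as a contribution.
- The same argument covers the balanced estimator, whose summands are not individually unbiased.

Section 2 fixes the setting and recalls the earlier proofs. Section 3 contains the whole new proof, and Section 4 compares it with the earlier ones. Section 5 treats the balanced estimator.

## 2 Preliminaries

We begin with the model, the statement to be proved, and the two known ways to prove it.

### 2.1 Problem Setting

An input $x$ has distribution $P$, and a policy $h$ draws an output $y$ with density $h(y|x)$. For discrete outputs, integrals over $y$ are sums. The loss $\delta(x,y)$ lies in $[0,L]$, where $L>0$, and the risk is
$$R(h)=\iint \delta(x,y)\,h(y|x)\,\mathrm dy\,P(\mathrm dx).$$

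For each $j\in[J]$, the logger $h_j$ supplies $n_j\ge1$ records $(x_i^j,y_i^j)$ with $x_i^j\sim P$ and $y_i^j\sim h_j(\cdot|x_i^j)$. All $n=\sum_jn_j$ records are independent. We write $\delta_i^j=\delta(x_i^j,y_i^j)$.

We say that $h_j$ *covers* $h$ if $h_j>0$ wherever $h>0$. In that case, with $0/0=0$, put
$$d_2(h\|h_j;P)=\iint\frac{h(y|x)^2}{h_j(y|x)}\,\mathrm dy\,P(\mathrm dx)\in(0,\infty].$$

**$\lambda$-Weighted IPS Estimator**
$$\hat R_\lambda(h)=\sum_{j=1}^J\lambda_j\sum_{i=1}^{n_j}\frac{h(y_i^j|x_i^j)}{h_j(y_i^j|x_i^j)}\,\delta_i^j,\qquad \lambda_j\ge0,\quad\sum_{j=1}^Jn_j\lambda_j=1.$$

Loggers with $\lambda_j=0$ are omitted from all sums. The choice $\lambda_j=1/n$ gives the naive estimator $\hat R_{naive}(h)$. As in the proof in [4], the policy $h$ and the weights $\lambda_j$ do not depend on the records.

Suppose that $h/h_j\le M_j<\infty$ for every $j$, and let $M_\lambda=\max_j\lambda_jM_j$. The theorem of He et al. asserts that, with probability at least $1-\eta$,
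$$R(h)\le\hat R_\lambda(h)+\frac{2LM_\lambda\log\frac1\eta}{3}+L\sqrt{2\sum_{j=1}^Jn_j\lambda_j^2\,d_2(h\|h_j;P)\log\frac1\eta}.\tag{1}$$
Only $\eta\in(0,1)$ needs to be considered.

#### 2.1.1 The Route through Bernstein's Inequality

The proof in [4] centers the summands and bounds their ranges and variances. It then quotes Bernstein's inequality, solves a quadratic equation for the deviation, and splits a square root. The concentration argument itself lies inside the quoted inequality.

#### 2.1.2 The Route through Maurer's Argument

A shorter route uses the fact that the summands $X_k$ are nonnegative [9]. Integrating $e^{-u}\ge1-u$ gives
$$e^{-u}\le1-u+u^2/2\qquad(u\ge0).\tag{2}$$
Taking expectations and applying $1+v\le e^v$ gives, for $t\ge0$,
$$\mathbb Ee^{-tX_k}\le\exp\left(-t\,\mathbb EX_k+t^2\,\mathbb EX_k^2/2\right).$$
One then multiplies over $k$, applies Markov's inequality, and minimizes over $t$. This is the simplest earlier route to (1) that we know, and we take it as our baseline.

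### 2.2 Related Work

Bounds for importance weighting in terms of $d_2$ were given by Cortes et al. [2]. Wu and Wang [13] used them for learning from one logger, and [4] extends that analysis. Variance-optimal estimation from several loggers is studied in [5, 7].

The inequality in Lemma 3.1 below is not new. It is due to Pinelis and Utev [11] and was rediscovered by Maurer [9]. Pinelis [10] describes this history and proves sharper bounds. Its use in off-policy problems is also established: Kuzborskij et al. [8] apply it to sums of importance weights, and Gabbianelli et al. [3] apply (2) to importance-weighted rewards.

Our proof borrows two ideas. Exponential reweighting is the classical device of Esscher and Cramér. Bounding the logarithmic derivative of $\mathbb Ee^{-tS}$ term by term, and then integrating, is Janson's method for lower tails of sums of indicators [6]; see also [12]. We apply that method directly to the reweighted probability of the failure event. For independent summands, a tangent line is then all that is needed.

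## 3 Generalization Error Analysis

We first prove the lower-tail inequality from scratch. The theorem is then a substitution.

**Lemma 3.1.** *Let $X_1,\dots,X_n\ge0$ be independent, with $\sum_k\mathbb EX_k^2\le V$ and $0<V<\infty$. Put $S=\sum_kX_k$ and $\mu=\mathbb ES$. For every $\epsilon>0$,*
$$\mathbb P(S\le\mu-\epsilon)\le e^{-\epsilon^2/(2V)}.$$

*Proof.* Let $A=\{S\le\mu-\epsilon\}$, and assume $\mathbb P(A)>0$. For $t\ge0$, set
$$p(t)=\frac{\mathbb E[\mathbf 1_Ae^{-tS}]}{\mathbb E[e^{-tS}]}\in(0,1].$$
By independence, the denominator is $\prod_k\mathbb E[e^{-tX_k}]$. We may differentiate under the expectations, since the derivatives are dominated by $S$. Thus
$$
\begin{aligned}
(\log p)'(t)&=\sum_k\frac{\mathbb E[X_ke^{-tX_k}]}{\mathbb E[e^{-tX_k}]}-\frac{\mathbb E[S\,\mathbf 1_Ae^{-tS}]}{\mathbb E[\mathbf 1_Ae^{-tS}]}\\
&\ge\sum_k\mathbb E[X_k(1-tX_k)]-(\mu-\epsilon)\;\ge\;\epsilon-tV.
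\end{aligned}
$$
In the sum, we dropped the denominators, which are at most $1$, and then used $e^{-u}\ge1-u$. In the last fraction, we used $S\le\mu-\epsilon$ on $A$. Since $p(0)=\mathbb P(A)$ and $p\le1$,
$$-\log\mathbb P(A)\ge\int_0^{\epsilon/V}(\epsilon-tV)\,\mathrm dt=\frac{\epsilon^2}{2V}.\qquad\Box$$

**Theorem 3.2.** *Suppose that every $h_j$ covers $h$, and let $\eta\in(0,1)$. With probability at least $1-\eta$,*
$$R(h)\le\hat R_\lambda(h)+L\sqrt{2\sum_{j=1}^Jn_j\lambda_j^2\,d_2(h\|h_j;P)\log\frac1\eta}.\tag{3}$$
*In particular, (1) holds under the assumptions of [4].*

*Proof.* Let $V=L^2\sum_jn_j\lambda_j^2\,d_2(h\|h_j;P)>0$. If $V=\infty$, there is nothing to prove. Otherwise, consider the summands
$$X_i^j=\lambda_j\frac{h(y_i^j|x_i^j)}{h_j(y_i^j|x_i^j)}\,\delta_i^j$$
of $\hat R_\lambda(h)$. They are independent and nonnegative. Integrating against $h_j(y|x)\,\mathrm dy\,P(\mathrm dx)$ cancels one factor $h_j$, so
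$$\mathbb EX_i^j=\lambda_jR(h),\qquad \mathbb E(X_i^j)^2=\lambda_j^2\iint\frac{h^2\delta^2}{h_j}\,\mathrm dy\,P(\mathrm dx)\le\lambda_j^2L^2d_2(h\|h_j;P).$$
Hence Lemma 3.1 applies with $\mu=R(h)$ and $\epsilon=\sqrt{2V\log(1/\eta)}$, which gives (3).

Finally, $M_j<\infty$ implies that $h_j$ covers $h$, and the additional term in (1) is nonnegative. $\Box$

The choice $\lambda_j=1/n$ gives the bound of [4, Corollary 3.3], again without the term containing the largest importance weight.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, with probability at least $1-\eta$,*
$$R(h)\le\hat R_{naive}(h)+\frac Ln\sqrt{2\sum_{j=1}^Jn_j\,d_2(h\|h_j;P)\log\frac1\eta}.$$

## 4 Comparison of the Proofs

All three proofs compute the first two moments of the summands and factor an exponential moment by independence. Table 1 lists the other steps. The first column includes the standard proof of Bernstein's inequality.

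**Table 1: Steps in the three proofs of (1).**

| Step | He et al. [4] | Via Maurer [9] | Section 3 |
|---|---|---|---|
| Centering and a range bound | yes | no | no |
| Expansion of the exponential | full series | second order | first order |
| Converting each factor back to an exponential | yes | yes | no |
| Passage to the probability | Markov, then a choice of $t$ | Markov, then a choice of $t$ | integrate, then $p\le1$ |
| Quadratic formula and splitting of the root | yes | no | no |
| Differentiation under an expectation | no | no | yes |

Against [4], the saving is substantial, and the conclusion is stronger.

Against Maurer's argument, the saving is small. Written out in full, his argument uses the tangent line of the exponential twice: once to derive (2), and once to convert the factors. It then needs a separate stage to pass from the exponential moment to the probability. Ours uses the tangent line once and works with the probability throughout, at the price of one differentiation.

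Our proof is still the exponential method, in differential form. The bound $p\le1$ plays the role of Markov's inequality, and the zero $\epsilon/V$ of the integrand is the usual optimal parameter. A reader who takes (2) and the Chernoff method for granted will not find our proof shorter. It is simpler in the specific sense that it needs fewer and lower-order estimates.

## 5 Other Variants of Estimators

Lemma 3.1 uses only the total mean and the total second moment of the summands. It therefore also applies to the third estimator of [1].

**Balanced IPS Estimator**
$$\hat R_{bal}(h)=\frac1n\sum_{j=1}^J\sum_{i=1}^{n_j}\frac{h(y_i^j|x_i^j)}{h_{avg}(y_i^j|x_i^j)}\,\delta_i^j,\qquad h_{avg}=\frac1n\sum_{j=1}^Jn_jh_j.$$

**Theorem 5.1.** *Suppose that $h_{avg}$ covers $h$, and let $\eta\in(0,1)$. With probability at least $1-\eta$,*
$$R(h)\le\hat R_{bal}(h)+L\sqrt{\frac{2\,d_2(h\|h_{avg};P)\log\frac1\eta}{n}}.$$

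This implies [4, Theorem 6.1]. The proof given there centers each record as though it were drawn from $h_{avg}$, although it is drawn from its own logger. Our proof, in Appendix A, needs no centering.

## 6 Conclusion

The risk bound for multiple loggers follows from one differential inequality. Under exponential reweighting, the logarithm of the failure probability grows at rate at least $\epsilon-tV$, and the exponent in the bound is the area of the triangle under that line. This covers the weighted, naive and balanced estimators without any bound on the importance weights. Like the original theorem, these results concern a fixed policy. A guarantee for a policy learned from the same records needs an additional uniformity argument.

## Appendix A: Proof of Theorem 5.1

*Proof.* We may assume that $V=L^2d_2(h\|h_{avg};P)/n$ is finite. The summands
$$X_i^j=\frac{h(y_i^j|x_i^j)}{n\,h_{avg}(y_i^j|x_i^j)}\,\delta_i^j$$
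are independent and nonnegative. Since $\sum_jn_jh_j=nh_{avg}$, for $r=1,2$ we have
$$\sum_{j=1}^J\sum_{i=1}^{n_j}\mathbb E(X_i^j)^r=\iint\left(\frac{h\,\delta}{n\,h_{avg}}\right)^{r}n\,h_{avg}\,\mathrm dy\,P(\mathrm dx).$$
This equals $R(h)$ for $r=1$ and is at most $V$ for $r=2$. Apply Lemma 3.1 with $\epsilon=\sqrt{2V\log(1/\eta)}$. $\Box$
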